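# A Trichotomy for Decentralized Boolean Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a decentralized constraint satisfaction problem, each variable learns one bit per iteration: whether all of its clauses hold. We ask how the number of iterations needed by the best solver depends on the kinds of clause allowed, and answer this for every finite Boolean constraint language. The variables are assumed to start together, and their local memory and computation are unrestricted. On $N$ variables, the optimal worst-case expected number of iterations is either $N^{O(1)}$, or $\exp(N^{1/2+o(1)})$, or $\exp(\Theta(N))$. We give an explicit criterion for each case. Not-all-equal SAT without negations is in the first class, 1-in-3 SAT without negations is in the second, and 2-SAT is in the third. A single decentralized solver, told neither $N$ nor the language, attains all of the upper bounds. The lower bounds hold even for a central controller that sets every variable and sees every bit.

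## I. Introduction

Duffy, Bordenave and Leith [1] call a solver for a Constraint Satisfaction Problem (CSP) *decentralized* if each variable chooses its values using only its own record of being satisfied or unsatisfied. Such a solver must also keep the first solution that it reaches. Their Communication-Free Learning (CFL) algorithm solves every satisfiable CSP in this way, within $\exp(O(N^2))$ expected iterations for fixed parameters. They obtain a better bound when the clauses are those of graph colouring.

That difference suggests a question about the model itself: *for which kinds of clause is one bit per variable enough to find a solution quickly?* The difficulty is that one violated clause conceals the state of every other clause at the same variable. The resulting classification is unlike Schaefer's classification by computational complexity [2].

### A. Motivating example: switching access points on and off

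Suppose that each of $N$ access points must be on or off, and that each site in a building is within range of a few of them. A site needs at least one of these to be on, but suffers interference if too many are. An access point does not know which sites it serves. It senses only whether all of them are content.

Consider three rules that the sites might impose:

1. one or two out of three access points are on;
2. exactly one out of three is on;
3. one or two out of four are on.

Each gives an NP-complete problem [2]. Yet the best decentralized solver needs $N^{O(1)}$ iterations for the first, $\exp(N^{1/2+o(1)})$ for the second and $\exp(\Theta(N))$ for the third.

### B. Contribution

We prove that these are the only three behaviours for finite Boolean languages. Firstly, we sort the languages into three types by finite conditions on their relations. Secondly, we construct one decentralized solver that attains the stated rate for every type. It uses a common starting time and unrestricted local computation. Thirdly, we prove the corresponding lower bounds for a controller that sees all of the bits. For the middle type, our bounds differ by a factor of order $\log^{3/2}N$ in the exponent.

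Section II defines the types and discusses earlier work. Section III presents the solver, Section IV states the lower bounds, and Section V concludes. The proofs are in the appendices.

## II. Constraint languages and decentralized solvers

As in [1], a variable *participates* in a clause if its value can affect whether the clause holds. We then say that the clause *contains* it. A variable is *satisfied* if every clause containing it holds.

**Definition 1 (Language).** A *relation* is a non-empty set $R\subseteq\{0,1\}^r$, $r\ge1$, membership of which depends on every coordinate. A *language* $\Gamma$ is a finite non-empty set of relations that is closed under identifying coordinates and discarding those that no longer matter, whenever the result is non-constant. A $\Gamma$-CSP has clauses obtained by applying relations of $\Gamma$ to variables.

Closure expresses the usual convention that a variable may be repeated in a clause. It lets us regard each non-constant clause as a relation of $\Gamma$ applied to the distinct variables that it contains. A list of relations stands for its closure. Throughout, $k\ge3$ bounds the arities, and implied constants may depend on $\Gamma$.

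**Definition 2 (Solver and controller).** In a *decentralized solver*, all variables start together and run the same randomized algorithm in synchronous iterations. A variable's only input is whether it is satisfied in each iteration. Its memory and computation are unrestricted. On any satisfiable Boolean CSP, the assignment must almost surely reach a solution and must never change afterwards.

A *controller* is any randomized algorithm that knows $\Gamma$ and $N$, chooses the whole assignment in each iteration, and learns which variables are satisfied.

We identify a tuple with its set of ones. A relation is *0-valid* if it contains the all-zero tuple $\emptyset$, and *1-valid* if it contains the all-one tuple $\mathbf 1$. A language has either property if all of its relations do. We call $\{\mathbf 1\}$ an AND and $\{\emptyset\}$ a NOR. *Duals* are obtained by exchanging 0 and 1. Two classes of relations are central:

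$$
\begin{aligned}
\mathcal H&=\{R: R\setminus\{\mathbf 1\}\text{ is closed under subsets}\},\\
\mathcal P&=\{R: R\cup\{\emptyset\}\text{ is closed under subsets}\}.
\end{aligned}
$$

A *circuit* of $R\in\mathcal P$ is a minimal non-empty set that is not in $R$. Thus a non-empty set belongs to $R$ exactly when it includes no circuit. A coordinate is *dead* if it is a circuit on its own, and *live* otherwise. Two coordinates *conflict* if they form a circuit.

**Definition 3 (Covering and capped).** A language $\Gamma\subseteq\mathcal P$ is:

- *covering* if some relation that is not 0-valid has two live coordinates;
- *strongly covering* if some relation that is not 0-valid has a member of size two;
- *capped* if some relation has a circuit $e$ with $|e|\ge2$ and a live coordinate $p\notin e$;
- *strongly capped* if, in addition, $e$ and $p$ can be chosen so that at least two coordinates of $e$ do not conflict with $p$.

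**Definition 4 (Type).**

- A language has *type I* if it or its dual is 0-valid, or lies in $\mathcal H$, or lies in $\mathcal P$ and is not both covering and capped.
- It has *type II* if it or its dual lies in $\mathcal P$, is both covering and capped, and is not both strongly covering and strongly capped.
- Otherwise it has *type III*.

### A. Placing familiar problems in the classification

*1) Horn-SAT.* Horn clauses lie in $\mathcal H$, so Horn $k$-SAT has type I.

*2) Monotone and not-all-equal SAT.* Disjunctions of positive literals, disjunctions of negative literals and not-all-equal clauses without negations lie in $\mathcal P$. None has a circuit smaller than the whole clause. Any finite mixture of them is therefore uncapped and has type I.

*3) Exact cover.* For $r\ge3$, "exactly one of $r$" is covering and capped, but not strongly covering. It has type II. "One or two of four" is strongly covering and strongly capped, and has type III.

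*4) 2-SAT.* Implication is in neither $\mathcal P$ nor its dual, $u\vee v$ is not in $\mathcal H$, and $\neg u\vee\neg v$ is not in the dual of $\mathcal H$. Hence 2-SAT has type III. So does $\{=,\neq\}$.

*5) Grouping of clauses.* The language consisting of $u\vee v$ and "at most one of three" has type II. Splitting the latter into three clauses $\neg u\vee\neg v$ preserves every solution set, but gives type I.

### B. Related work: earlier bounds and classifications

Analyses in the one-bit model have concentrated on particular algorithms and on colouring. Checco and Leith treat asymmetric sensing [3]. They also prove convergence in $O(N\log N)$ iterations when the number of colours exceeds the maximum degree [4]. Bertschinger et al. [5] analyse a sequential recolouring rule in that regime. We know of no earlier classification of languages in this model.

Butti and Dalmau [6] classify languages for deterministic anonymous agents that know their constraints and exchange messages. Their criterion is invariance under symmetric operations of all arities. Example 5 shows that invariance under operations cannot decide the type here.

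The closest centralized model is trial and error [7], [8], [9]. There an oracle identifies a violated constraint, or all of them, by index. Our feedback merges all violations at a variable, and our lower bounds depend on this merging.

Several of our tools are borrowed. Steering towards a target comes from the convergence proof in [1]. Exchanging nogoods is standard in distributed CSPs [10], and signalling by deliberate conflicts is used in multi-player bandits [11]. The set $T$ in Algorithm 2 is a fingerprint in the manner of Kleitman and Winston [12]. We fix shared randomness as Adleman does [13], and interleave routines as Levin does [14]. Lemma 5 is an adversary argument of the kind used in exact learning [15], and Lemma 6 uses a graph of inconsistent partial assignments, as in [16].

## III. A decentralized solver for every language

### A. The algorithm

We first build a *routine* for each language $\Gamma$ and each bound $n\ge N$. A routine may assume that the variables have distinct names in $\{1,\dots,n^2\}$ and share a random string. It must work from any initial assignment. These extra assumptions are removed at the end of this subsection.

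Variables change value only by *steering*. To steer towards an assignment $y$, for $n$ iterations each unsatisfied variable $i$ takes the value $y_i$, while each satisfied variable stays put. Variable $i$ needs to know only $y_i$.

Three routines are simple, and dual languages use the dual routines.

- If $\Gamma$ is 0-valid, steer towards the all-zero assignment.
- If $\Gamma\subseteq\mathcal H$, begin with $y=0$ and repeat the following $n+1$ times: steer towards $y$, then let each unsatisfied variable $i$ set $y_i=1$.
- If $\Gamma$ has type III, steer towards $2^n$ independent uniform assignments in turn.

It remains to treat $\Gamma\subseteq\mathcal P$ when it is not both strongly covering and strongly capped. Put $d=\lceil\sqrt{n\ln(2n)}\rceil$ if $\Gamma$ is covering and capped, and $d=0$ otherwise.

Each variable $u$ keeps a list $\mathcal O_u$ of sets that it has found cannot be all ones. The *probes* of a name $j$ are the following assignments, where $A$ ranges over the sets of at most $d$ names:

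- (a) the indicator of $A$;
- (b) the assignment in which $u$ is 0 exactly when $\{u\}\in\mathcal O_u$;
- (c) the assignment in which $u$ is 0 exactly when $u\notin A$ and some member of $\mathcal O_u$ is a subset of $\{u,j\}$ or of $A\cup\{u\}$.

Each variable can compute its own entry in each probe. The *trial* $(j,S,c)$ steers towards each probe of $j$ in turn, after overwriting it with the value $c$ on the set $S$. The trial *passes* if $j$ is unsatisfied at the end of every one of these steerings.

A *nogood* $(S,c)$ consists of a non-empty set $S$ of at most $k$ names and a value $c$. It asserts that the members of $S$ do not all equal $c$. For a set $K$ of nogoods, let $\sigma(K)$ be the lexicographically first assignment to all names that obeys $K$, or the all-zero assignment if there is none.

Let $F$ be the number of nogoods. Let $E$ be the number of tuples $\xi=(j,S,c,i,\phi)$ in which $(S,c)$ and $\phi$ are nogoods, $j\in S$, and $i$ is a name. Both are polynomial in $n$. Set

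$$
\delta=\frac1{10kEF},\qquad B=\left\lceil 2\delta^{-2}\ln\bigl(8E(nF+1)\bigr)\right\rceil .
$$

Algorithm 1 is called by Algorithm 2, which first declares some variables *retired*. All draws use the shared string.

> **Algorithm 1: Learning nogoods**
>
> Set $K_j=\{(\{j\},1)\}$ if $j$ is retired, and $K_j=\emptyset$ otherwise. Run $nF+1$ phases, each as follows.
>
> 1. Set all counters $Y_{\xi,\beta}$ to zero, and perform $B$ rounds of Steps 2–4.
> 2. Steer towards $h$, where $h_i=\sigma(K_i)_i$.
> 3. Draw a uniform tuple $\xi=(j,S,c,i,\phi)$ and a uniform bit $\beta$.
> 4. If $\beta=1$ and $\phi\in K_i$, run the trial $(j,S\cup\{i\},c)$. Otherwise run $(j,S,c)$. If the trial passes, $j$ increments $Y_{\xi,\beta}$.
> 5. After the last round, each unretired $j$ examines every $\xi$ that begins with $j$. It adds $(S,c)$ to $K_j$ if $Y_{\xi,0}>0$, and adds $\phi$ if $Y_{\xi,1}-Y_{\xi,0}\ge2\delta B$.

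The two trials in Step 4 differ only in the behaviour of $i$, so no other variable needs to know $K_i$. Variable $j$ can detect that $i$ holds $\phi$ through a correlation between $\beta$ and its own satisfaction.

Let $\ell$ be the length of Algorithm 1, and put $\rho=1/\bigl(2(n^2+1)^d(\ell+1)F\bigr)$.

> **Algorithm 2: The routine for $\mathcal P$**
>
> Empty every list $\mathcal O_u$. Run $2(F+1)/\rho$ epochs, each as follows.
>
> 1. Draw a uniform set $T$ of at most $d$ names. Variable $j$ is retired for this epoch if $\{j\}\in\mathcal O_j$, or if $\{j,t\}\in\mathcal O_j$ for some $t\in T$.
> 2. Run Algorithm 1, cutting it off after a number of iterations drawn uniformly from $\{0,\dots,\ell\}$.
> 3. Draw a uniform non-empty set $e$ of at most $k$ names, and steer towards its indicator. Each $u\in e$ that is then unsatisfied adds $e$ to $\mathcal O_u$.

Appendix A shows that, after polynomially many repetitions of a routine, one shared string works for all instances, namings and initial assignments. Each variable finds the first such string by exhaustive search. This gives a deterministic routine of known length. Fix an effective enumeration $\Gamma_1,\Gamma_2,\dots$ of all languages.

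> **Algorithm 3: The solver**
>
> Start at the value 0. In stage $s=1,2,\dots$, go through the pairs $l,n\le s$ for which the deterministic routine for $(\Gamma_l,n)$ has length at most $s$. For each pair, privately draw a fresh uniform name in $\{1,\dots,n^2\}$ and run that routine.

### B. The algorithm is a decentralized solver

Algorithm 3 uses only private randomness, the iteration count and the variable's own bits. Satisfied variables never move, so the first solution reached is kept. The next theorem gives convergence and its rate.

**Theorem 1.** *Algorithm 3 is a decentralized solver in the sense of Definition 2. On any satisfiable $\Gamma$-CSP with $N\ge2$ variables, the expected number of iterations until it finds a solution is at most*

$$
\begin{cases}
N^{O(1)}&\text{if }\Gamma\text{ has type I},\\
\exp\bigl(O(\sqrt N\log^{3/2}N)\bigr)&\text{if }\Gamma\text{ has type II},\\
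\exp(O(N))&\text{if }\Gamma\text{ has type III}.
\end{cases}
$$

## IV. Lower bounds for every solver

The hard instances begin as an unsatisfiable CSP. We choose a random assignment and delete the clauses that it violates. The remaining clauses are designed to conceal the deletions.

**Theorem 2.** *For every controller and all large $N$, some satisfiable $\Gamma$-CSP with $N$ variables requires $\exp(\Omega(\sqrt N))$ expected iterations if $\Gamma$ has type II, and $\exp(\Omega(N))$ if $\Gamma$ has type III.*

A controller can simulate a decentralized solver, so the two theorems give the following.

**Corollary 3.** *Every finite Boolean language has exactly one type. The optimal worst-case expected number of iterations is $N^{O(1)}$ for type I, $\exp(N^{1/2+o(1)})$ for type II and $\exp(\Theta(N))$ for type III. This holds both for decentralized solvers and for controllers.*

## V. Conclusions

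One-bit feedback divides the finite Boolean languages into three classes. The division also bears on the question in [1] about the cost of decentralization. Given a common start and free local computation, pooling the bits and allowing satisfied variables to move never changes a language's class.

Algorithm 3 is not proposed for practical use. Its polynomials are large, and its variables perform exhaustive searches. Superpolynomial local computation is needed for type I unless $\mathrm{NP}=\mathrm{RP}$, since that type includes NP-complete problems. We leave open the logarithmic gap for type II and the classification over larger domains.

## Appendix A: Convergence proof

Fix a satisfiable CSP $I$ with at most $n$ distinctly named variables. Fix a solution $a$, extended by 0 to unused names. A nogood is *true* if $a$ obeys it.

**Lemma 1.** *After steering towards $y$, every unsatisfied variable $i$ has the value $y_i$. Hence every violated clause is also violated by $y$.*

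*Proof.* A variable that reaches its target stays there. An iteration that changes nothing is a fixed point. After $n$ iterations, either a fixed point has been reached or all variables are at their targets. ∎

**Lemma 2.** *Let $\Gamma\subseteq\mathcal P$. Suppose that $a_j=0$ for every retired $j$, and that the following holds.*

> $(*)$ *If $j$ is an unretired variable, $j\in S$ and $a\equiv c$ on $S$, then some probe of $j$, overwritten with $c$ on $S$, satisfies every clause containing $j$.*

*Then Algorithm 1 finds a solution with probability at least $1/2$.*

*Proof.* Within a phase, let $G(j,S,c)$ count the rounds in which the trial $(j,S,c)$ would pass if run after Step 2. Let $S'$ be the set used in Step 4 for $(\xi,\beta)$, which is fixed during the phase. Then $Y_{\xi,\beta}-G(j,S',c)/(2E)$ is a sum of $B$ martingale differences bounded by 1. By Azuma's inequality [17], its absolute value is at least $\delta B$ with probability at most $2\exp(-\delta^2B/2)$. With probability at least $1/2$, therefore, all these deviations in all phases are below $\delta B$. Assume that they are.

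We first check that only true nogoods are stored. By $(*)$ and Lemma 1, if $j$ is unretired and the trial $(j,S,c)$ passes, then $(S,c)$ is true. If $\phi\notin K_i$, both values of $\beta$ use the same set, so $Y_{\xi,1}-Y_{\xi,0}<2\delta B$. The second rule in Step 5 thus only copies nogoods that are already stored.

Now consider a phase that ends without a solution. After Step 2 of each round, some clause is violated. If its variables are all 0, let $C$ consist of them and put $c=0$. Otherwise let $C$ consist of its ones and put $c=1$. In both cases the clause is violated whenever $C$ is identically $c$, so $(C,c)$ is true.

Some pair $(C,c)$ arises in at least $B/F$ rounds. By Lemma 1, $h\equiv c$ on $C$. The set $C$ has an unretired member. For $c=1$ this is because retired variables have $h_i=0$, and for $c=0$ it is because $a$ has a one in $C$.

Choose an unretired $j\in C$ with $|K_j|$ least, and put $S=\{i\in C:K_i\subseteq K_j\}$. An unretired $i\in S$ has $K_i=K_j$, and a retired $i\in S$ has $(\{i\},1)\in K_j$. Either way, $\sigma(K_j)_i=h_i=c$. Hence $(S,c)\notin K_j$.

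In a round where $(C,c)$ arises, the trial $(j,C,c)$ would never move $C$, and so would pass. Thus $G(j,C,c)\ge B/F$. Enlarge $S$ to $C$ one variable at a time, in at most $k-1$ steps. Since $B/(kF)=2E\cdot5\delta B$, one of the following holds.

- $G(j,S,c)\ge B/(kF)$. Then $j$ adds $(S,c)$.
- The step that adds some $i\in C\setminus S$ raises $G$ by at least $B/(kF)$. Then $j$ adds every $\phi\in K_i$, and $K_i\not\subseteq K_j$.

So $\sum_j|K_j|$ increases in every such phase. This sum is at most $nF$. ∎

At the start of an epoch of Algorithm 2, let $I'$ consist of those clauses of $I$ whose circuits, viewed as sets of variables, are each listed by all of their members.

**Lemma 3.** *For some set $T$ of at most $d$ names, the hypotheses of Lemma 2 hold for $I'$.*

*Proof.* When $u$ lists $e$, it lies in a violated clause whose ones are exactly its variables in $e$, by Lemma 1. These ones include a circuit. Therefore:

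- (i) $a$ is not identically 1 on any listed set.
- (ii) If $\{u,j\}\in\mathcal O_u$ and $a_u=1$, then $\{u,j\}\in\mathcal O_j$. Indeed, the circuit cannot be $\{u\}$, so the clause contained $j$, which listed the set at the same time.

Put $A_j=\{u:a_u=1,\ \{j,u\}\in\mathcal O_j\}$. If $d=0$ or $a$ has no ones, take $T=\emptyset$. Otherwise, $d$ independent uniform draws from the ones of $a$ miss a given $A_j$ with $|A_j|>d$ with probability at most $\exp(-d^2/n)\le1/(2n)$. We may therefore choose $T$ among the ones of $a$ so that it meets every such $A_j$. By (i), retired variables are 0 in $a$. When $d>0$, every unretired $j$ has $|A_j|\le d$.

It remains to verify $(*)$. For $c=1$ use the all-zero probe. After overwriting, the ones in a clause containing $j$ form a non-empty subset of those of $a$, so the clause holds.

Let $c=0$, so that $a_j=0$. Since $j$ is unretired, it is live in every clause of $I'$ that contains it. Only such clauses are considered below. The first two cases cover $d=0$, and the last two cover $d>0$.

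*Not covering.* A clause that is not 0-valid would have $j$ as its only live variable, forcing $a_j=1$. So the all-zero probe works.

*Not capped.* After overwriting, probe (b) is at least $a$, by (i). It is 0 at $j$ and at dead variables. Every circuit of size at least two contains $j$, so no circuit is all ones.

*Not strongly covering.* Use probe (a) with $A=A_j$. It is at most $a$ and is unchanged by overwriting. A clause that is not 0-valid has a variable $u$ with $a_u=1$. This $u$ conflicts with $j$, so $u\in A_j$ and the clause holds.

*Not strongly capped.* Use probe (c) with $A=A_j$. By (i) and (ii), it is at least $a$, also after overwriting. Suppose that a circuit $e$ is all ones. Then $j\notin e$ and $e\not\subseteq A$. By the definition of the probe, each $u\in e\setminus A$ is live and does not conflict with $j$. As $\Gamma$ is not strongly capped, there is only one such $u$. But then $e\subseteq A\cup\{u\}$ and the probe sets $u$ to 0, a contradiction. ∎

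**Lemma 4.** *Algorithm 2 takes $(n+1)^{O(d+1)}$ iterations and finds a solution with probability at least $1/2$.*

*Proof.* The length follows from the parameters. Call an epoch *successful* if it ends in a solution, or if some circuit becomes listed by all of its members for the first time.

The set $T$ of Lemma 3 is drawn with probability at least $(n^2+1)^{-d}$. Given this, couple uninterrupted runs of Algorithm 1 on $I$ and on $I'$. Their assignments agree up to and including the first one that violates a clause outside $I'$. By Lemma 2, with probability at least $1/2$ there is a time in $\{0,\dots,\ell\}$ at which the run on $I$ either solves $I$ or violates such a clause. The cut-off equals the first such time with probability $1/(\ell+1)$.

In the second case, with probability at least $1/F$ the set $e$ is a circuit of that clause not yet listed by all of its members. Every variable of the clause is unsatisfied, so all of them move to their targets at once. The clause remains violated, and every member of $e$ lists it.

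Each epoch is thus successful with conditional probability at least $\rho$. At most $F+1$ successes are needed, so Markov's inequality completes the proof. ∎

*Proof of Theorem 1.* The routines for 0-valid languages and for type III succeed with probability at least $1/2$, by Lemma 1.

For $\mathcal H$, we show that $y\le a$ throughout. A clause that is violated after steering is violated by $y$. Since $y\le a$ and its relation is in $\mathcal H$, the solution $a$ is all ones on that clause, while $y$ is not. The update therefore preserves $y\le a$ and strictly increases $y$. This can happen at most $n$ times.

There are at most $2^m$ choices of a named instance and an initial assignment, where $m$ is polynomial in $n$. Repeating a routine $m+1$ times with fresh memory and randomness reduces the failure probability on each choice to at most $2^{-m-1}$. Some shared string therefore succeeds on all of them.

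Let $\Gamma=\Gamma_l$, and let $s_0$ be the largest of $l$, $N$ and the length of the deterministic routine for $(\Gamma,N)$. Every stage $s\ge s_0$ runs this routine, with distinct names with probability at least $1/2$. Stage $s$ lasts at most $s^3$ iterations, so the expected time is $O(s_0^4)$. Every satisfiable Boolean CSP is a $\Gamma$-CSP for some $\Gamma$, so Algorithm 3 is a decentralized solver. ∎

## Appendix B: Lower bound proofs

All clauses below are non-constant. In a given CSP, an assignment $x$ and a variable $j$ *expose* an assignment $a$ if $x$ violates some clause containing $j$, and every clause containing $j$ that $x$ violates is also violated by $a$.

**Lemma 5.** *Let $I$ be an unsatisfiable $\Gamma$-CSP on $N$ variables. Let $a$ be random, and suppose that each pair $(x,j)$ exposes it with probability at most $\epsilon$. Then every controller needs at least $\frac12\lfloor1/(2N\epsilon)\rfloor$ expected iterations on some satisfiable $\Gamma$-CSP with $N$ variables.*

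*Proof.* Let $I_a$ consist of the clauses of $I$ that $a$ satisfies. At an assignment $x$, the bit of $j$ differs between $I$ and $I_a$ only if $(x,j)$ exposes $a$. Fix the controller's randomness and run it on $I$ for $\lfloor1/(2N\epsilon)\rfloor$ iterations. With probability at least $1/2$, no pair that occurs exposes $a$. The run on $I_a$ is then identical, and has an unsatisfied variable throughout. Now average over the controller's randomness. ∎

Adding variables that lie in no clause extends each construction below to all large $N$.

### A. Languages in $\mathcal P$

**Lemma 6.** *If $\Gamma\subseteq\mathcal P$ is covering and capped, Lemma 5 applies with $\epsilon=\exp(-\Omega(\sqrt N))$.*

*Proof.* Let $R_0$ witness that $\Gamma$ is covering, and let $R_1,e,p$ witness that it is capped.

The variables are the maps from two-element subsets of $\{1,\dots,m\}$ to $\{1,\dots,2k\}$, together with two *blanks*. Thus $N=\Theta(m^2)$. Two maps *clash* if they disagree at a common point, and a blank clashes with every other variable. Choose $s\in\{1,\dots,2k\}^m$ uniformly. Call a variable *true* if it is a restriction of $s$, and let $a$ indicate the true variables. Blanks are always false.

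Let $I$ consist of all non-constant substitutions into $R_0$ or $R_1$ in which distinct variables clash, and in which the coordinates given to any one map form a member of the relation. Such a clause uses at most one true variable. If it uses one, $a$ satisfies it. In particular, $(x,j)$ can expose $a$ only if $j$ is false.

*Suppose that $x_j=0$.* Condition on the values of $s$ on the domain of $j$, and choose a point $i$ at which $j$ disagrees with $s$. For a blank, take the domain to be $\{1,2\}$ and $i=1$. For each $h$ outside the domain, let $Q_h$ be the $2k$ maps on $\{i,h\}$ that send $i$ to $s_i$. They clash with each other and with $j$. Exactly one is true, uniformly and independently over $h$.

At least $k$ members of $Q_h$ have the same value in $x$. If that value is 0, fill the live coordinates of $R_0$ with $j$ and distinct such members. If it is 1, put $j$ at $p$ in $R_1$ and distinct such members at the other live coordinates. Fill dead coordinates with a blank other than $j$.

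This clause belongs to $I$ and is violated by $x$. It contains $j$, because identifying dead coordinates does not affect whether a live one matters. It uses a member of $Q_h$, which is true with probability $1/(2k)$. So exposure has probability at most $(1-1/(2k))^{m-2}$.

*Suppose that $x_j=1$ and that $(x,j)$ exposes $a$.* A clause containing $j$ that $x$ violates uses only false variables. If $j$ is a map, this clause uses another variable $u$ with $x_u=1$. If $j$ is a blank, put $u=j$. Some true map $w$ clashes with both $j$ and $u$, since its domain can include a point of disagreement with each.

In $R_1$, put $j$ at one coordinate of $e$, $u$ on the rest of $e$, $w$ at $p$, and a blank outside $\{j,u\}$ elsewhere. This clause contains $j$: it holds when only $u$ is 1 (only $w$, if $u=j$), and fails when $j$ is then raised. It belongs to $I$, is violated by $x$ and is satisfied by $a$. This contradicts exposure.

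Finally, the first case shows that any variable equal to 0 lies in a violated clause. The all-one assignment violates every clause built from $R_1$. Hence $I$ is unsatisfiable. ∎

**Lemma 7.** *If $\Gamma\subseteq\mathcal P$ is strongly covering and strongly capped, Lemma 5 applies with $\epsilon=\exp(-\Omega(N))$.*

*Proof.* Let $R_1,e,p$ witness that $\Gamma$ is strongly capped. Let $e'$ consist of the $r\ge2$ coordinates of $e$ that do not conflict with $p$. Put $e''=e\setminus e'$ and fix $q\in e'$. Call the situation *special* if $R_1$ is not 0-valid and its live coordinates are exactly $e'\cup\{p\}$.

Choose a relation $R_0$ that is not 0-valid, together with a member of size two. In the special case choose $R_1$ and $\{p,q\}$. Let $O(u,v,z)$ be $R_0$ with $u$ and $v$ on that pair, in order, and $z$ elsewhere. Then $O(u,v,0)=u\vee v$. If $R_0$ is 1-valid it is a disjunction, and we take $O=u\vee v$ instead. Otherwise $O(1,1,1)=0$.

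The *main* variables are $m$ groups of size $r$, together with $z_1,\dots,z_r$. In each group, independently, $a$ gives 1 to one uniformly chosen member. It gives 0 to every other main variable. Each main variable $j$ has a partner $w_j$ with $a_{w_j}=1-a_j$. There are also variables $o_1,\dots,o_k$ with value 0 and a variable $y$ with value 1. Thus $N=\Theta(m)$.

The *soft* clauses are $O(u,v,z_l)$, for all $l$ and all $u,v$ in different groups. The *hard* clauses of a main variable $j$ are listed next. Unspecified coordinates are filled with distinct variables $o_i$.

- **(H1)** $O(j,w_j,o_1)$ if $O(0,0,1)=0$. Otherwise $O(w_j,w_j,j)$, which then says $w_j\ne j$.
- **(H2)** For each group $Q\not\ni j$: $R_1$ with $j$ at $p$, the members of $Q$ on $e'$, and $w_j$ on $e''$.
- **(H3)** $R_1$ with $y$ at $p$, $j$ at $q$, and $z_l$ on $e\setminus\{q\}$. If $j$ is in a group, take every $l$. Otherwise take only $z_l=j$.
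- **(H4)** Only if $j$ is in a group and the situation is not special: the clause (H2) with $z_1,\dots,z_r$ in place of $Q$. If $e''=\emptyset$ and there is a live coordinate outside $e\cup\{p\}$, put $w_j$ at one such coordinate.

Every possible $a$ satisfies these clauses. This is immediate for (H1). In (H2) and (H3), its ones are $\{p\}$, or $p$ with one coordinate of $e'$, or a non-empty proper subset of $e$. In (H4) they are a live singleton or $e''$, and are empty only if $R_1$ is 0-valid.

Each hard clause of $j$ contains $j$. This is clear for (H1), and for (H2) and (H4) when $e''=\emptyset$, since no variable is then repeated. In the other cases, set just one variable to 1: $w_j$ in (H2) and (H4), $z_l$ in (H3) if $j\ne z_l$, and $y$ if $j=z_l$. The clause then holds, and raising $j$ violates it.

Suppose that $(x,j)$ exposes some possible $a$. Then $j$ lies in a violated soft clause, so it is main, and $x$ satisfies all of its hard clauses. If $x_j=1$, then (H3) forces $j$ to be in a group and every $z_l$ to be 0. No soft clause containing $j$ is then violated.

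So $x_j=0$. By (H1), $x_{w_j}=1$, and by (H2), every group not containing $j$ has a zero in $x$. There are two cases.

- Some $z_l$ is 0, where we take $z_l=j$ if possible. Each of those zeros then lies in a violated soft clause containing $j$.
- Every $z_l$ is 1. By (H4), the situation is special. Now (H2) forces each group not containing $j$ to have a member $u$ with $x_u=1$. The clause $O(j,u,z_1)$ is all ones on $e$, so it is violated.

In either case, $(x,j)$ determines a variable in each of at least $m-1$ groups that must be 0 in any exposed $a$. Thus $\epsilon\le(1-1/r)^{m-1}$.

The same reasoning shows that a solution would have no zero in any group. It would also have $z_1=0$ by (H3), and so would violate (H1) or (H2) for $z_1$. The CSP is therefore unsatisfiable. ∎

### B. All other languages

Let $V$ be a set of $n$ variables, with $n$ odd, and let $a$ be uniform on $V$. We allow one further variable on which $a$ is fixed. Given $x$, let $b$ be its majority value on $V$, and call the variables of $V$ with that value *spares*. Call $a$ *typical* for $x$ if it gives each of the values 0 and 1 to at least $k$ spares. Unfilled coordinates of a clause can then be given distinct spares with any prescribed values under $a$.

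A CSP on these variables is *opaque* if no pair $(x,j)$ exposes an $a$ that is typical for $x$, and no solution has both $k$ zeros and $k$ ones in $V$. Call $\Gamma$ opaque if it has an opaque CSP for every large odd $n$.

**Lemma 8.** *If $\Gamma$ is opaque and is neither 0-valid nor 1-valid, Lemma 5 applies with $\epsilon=\exp(-\Omega(N))$.*

*Proof.* To an opaque CSP, add $k$ clauses that are not 0-valid and $k$ that are not 1-valid, on disjoint variables of $V$. The result is unsatisfiable. Condition $a$ on satisfying the added clauses, an event of probability at least $2^{-2k^2}$. Adding clauses that $a$ satisfies creates no exposure. For each $x$, the probability that $a$ is not typical is $\exp(-\Omega(n))$, and conditioning multiplies this by at most a constant. ∎

The *complete CSP* of a set of relations applies each of them to all tuples of distinct variables of $V$. It always meets the second condition for opacity.

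**Lemma 9.** *Suppose that $\Gamma$ is not opaque, and let $\Gamma'\subseteq\Gamma$ be a language. Then $\Gamma'$ or its dual lies in $\mathcal H$, or lies in $\mathcal P$, or consists of 0-valid relations and at least one AND.*

*Proof.* In some complete CSP of $\Gamma'$, a pair $(x,j)$ exposes a typical $a$. By duality, assume $b=0$. Placing $j$ at a coordinate $p$ and suitable spares elsewhere gives the following for each $R\in\Gamma'$.

> (E0) If some member of $R$ has the value $a_j$ at $p$, then the tuple with $x_j$ at $p$ and 0 elsewhere is in $R$.

**Case 1: $x_j=1$.** By (E0), $\{p\}\in R$ whenever $p$ takes both values in $R$. Moreover, if $R$ is not an AND, then $\{p\}\in R$ whenever $p$ takes the value 1. For $a_j=1$ this is (E0). For $a_j=0$, some coordinate takes the value 0, so $R$ has a singleton, and (E0) then gives every singleton.

We claim that every $R\in\Gamma'$ other than an AND lies in $\mathcal P$. If not, choose $\emptyset\ne s\subset t$ with $s\notin R$ and $t$ a maximal member of $R$. Then $|s|\ge2$. Define $\Psi(y_1,y_2,y_3,y_4)$ by putting $y_1$ at one coordinate of $s$, $y_2$ on the rest of $s$, $y_3$ on $t\setminus s$, and $y_4$ on any remaining coordinates. We have

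$$\Psi(1,0,0,0)=\Psi(1,1,1,0)=1,\qquad\Psi(1,1,0,0)=0.$$

So $y_2$ and $y_3$ participate and take both values. By closure and (E0), $\Psi(0,1,0,0)=\Psi(0,0,1,0)=1$. Thus $\Psi(\cdot,\cdot,\cdot,0)$ accepts every triple of odd parity.

In $\Psi(y,y,y_3,y_4)$, the variable $y$ takes both values, but setting only $y$ to 1 violates the clause. By (E0), $y$ does not participate. Hence $\Psi(0,0,0,0)=0$. If $y_4$ is present, maximality of $t$ also gives $\Psi(1,1,1,1)=\Psi(0,0,1,1)=0$.

Consider the clauses $\Psi(i_1,i_2,i_3,z)$ for all distinct $i_1,i_2,i_3\in V$, where the further variable $z$ has the fixed value 0. We show that this CSP is opaque. Take a pair $(x',j')$ at which some clause is violated, and an $a'$ typical for $x'$. We may assume $j'\in V$, since exposure at $z$ implies exposure at each variable of a violated clause.

Let $g=x'_z$ if $y_4$ is present, and $g=0$ otherwise. Write $\bar g=1-g$. The triples $(g,g,g)$ and $(\bar g,\bar g,g)$ are rejected, which in particular gives the second condition for opacity.

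Some violated clause contains $j'$ and a spare other than $j'$. If the given clause does not, it has a non-spare $i\in V$ other than $j'$, and we use:

- $j'$ and two spares, if $x'_{j'}=g$;
- $j'$, $i$ and a spare, if $x'_{j'}=\bar g$.

In a suitable order, these give a rejected triple. Now choose the spare so that $a'$ has odd parity on the triple. Then $a'$ is not exposed. So $\Gamma$ is opaque, a contradiction that proves the claim.

If $a_j=1$, then (E0) excludes ANDs of arity above one, and $\Gamma'\subseteq\mathcal P$.

If $a_j=0$, every $R$ other than an AND has all singletons, and has arity at least two. Identify all of its coordinates except $p$. If the merged coordinate matters, (E0) gives $\mathbf 1\setminus\{p\}\in R$. If it does not, then $\{p\}\in R$ gives $\mathbf 1\in R$, and the same conclusion follows from $R\in\mathcal P$. So $R$ has every non-constant tuple. Such relations and the ANDs all lie in the dual of $\mathcal P$.

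**Case 2: $x_j=0$.** By (E0), every relation of $\Gamma'$ is 0-valid or an AND. We may assume that none is an AND, and we show that $\Gamma'\subseteq\mathcal H$. A violated clause has a variable $i$ with $x_i=1$. Placing both $j$ and $i$ gives the following for $p\neq q$.

> (E1) If some member of $R$ has the values $(a_j,a_i)$ at $(p,q)$, then $\{q\}\in R$.

First, if $t\in R\setminus\{\mathbf 1\}$ and $u\in t$, then $\{u\}\in R$. Suppose not, and choose $w\in t\setminus\{u\}$ and $z\notin t$. With $q=u$, the members $\emptyset$ and $t$ realize the pairs $(0,0)$, $(0,1)$ and $(1,1)$. So $(a_j,a_i)=(1,0)$. Applying (E1) to $t$ at $(u,z)$ gives $\{z\}\in R$. Applying it to $\{z\}$ at $(z,u)$ gives $\{u\}\in R$, a contradiction.

Now suppose that $\Gamma'\not\subseteq\mathcal H$. Choose $R\in\Gamma'$, $s\notin R$ and $t=s\cup\{w\}\in R\setminus\{\mathbf 1\}$ with $|s|$ least. Then $|s|\ge2$. Let $Z\neq\emptyset$ be the set of coordinates outside $t$. By minimality, no coordinate of $Z$ matters once two coordinates of $s$ are identified. If $|s|\ge3$, every tuple has two equal entries in $s$, so $Z$ would not matter in $R$ itself. Hence $s=\{u,u'\}$.

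Write tuples in the order $(u,u',w,Z)$, with $*$ denoting arbitrary entries. Then $R$ rejects $(1,1,0,*)$ and accepts

$$(0,0,*,*),\qquad(1,1,1,*),\qquad(1,0,0,\mathbf 0),\qquad(0,1,0,\mathbf 0).$$

We show that the complete CSP of $R$ alone is opaque, which is the required contradiction. Take a pair $(x',j')$ at which some clause is violated, and an $a'$ typical for $x'$. We find a clause containing $j'$ that $x'$ violates and $a'$ satisfies. Unspecified coordinates receive spares, with value 0 under $a'$ unless stated otherwise.

*Majority value 1.* As $R$ is 1-valid, $x'$ has a zero $v$, which we take to be $j'$ if possible. Put $v$ at $w$, and put $j'$ in $Z$ if $j'\neq v$. Then $x'$ gives $(1,1,0,*)$ and $a'$ gives $(0,0,*,*)$.

*Majority value 0.* As $R$ has all sets of size at most one, $x'$ has two ones $v,v'$, which we take to include $j'$ if possible. Put them at $u,u'$, and put $j'$ in $Z$ if it is not one of them. Then $x'$ violates the clause. If $a'_v=a'_{v'}$, choose the spare at $w$ to have value 1 under $a'$, and $a'$ satisfies it. If the two values differ and $j'\in\{v,v'\}$, then $a'$ gives a singleton and again satisfies it.

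There remains the case $x'_{j'}=0$, $a'_v=0$, $a'_{v'}=1$.

- If $R$ accepts $(1,0,1,\mathbf 0)$, put $v',v,j'$ at $u,u',w$. Then $x'$ gives $(1,1,0,\mathbf 0)$ and $a'$ gives $(1,0,*,\mathbf 0)$.
- Otherwise put $v$ at $u$, $v'$ at $w$ and $j'$ in $Z$. Then $x'$ gives $(1,0,1,\mathbf 0)$ and $a'$ gives $(0,0,*,*)$. ∎

*Proof of Theorem 2.* A language and its dual need the same number of iterations, so Lemmas 5 and 6 settle type II.

Let $\Gamma$ have type III. It is neither 0-valid nor 1-valid. If it or its dual lies in $\mathcal P$, then Lemma 7 applies. Otherwise $\Gamma$ lies in none of the four classes given by $\mathcal H$, $\mathcal P$ and their duals. By Lemma 8, it suffices to show that $\Gamma$ is opaque. Suppose that it is not.

By Lemma 9 and duality, we may assume that $\Gamma$ consists of ANDs and a set $\Gamma_0$ of 0-valid relations. ANDs lie in $\mathcal H$ and in the duals of both $\mathcal H$ and $\mathcal P$. The 0-valid members of $\mathcal P$ lie in $\mathcal H$. It follows that $\Gamma_0$ also lies in none of the four classes. It is a language with no AND, so by Lemma 9 it consists of 1-valid relations and NORs.

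Let $\Gamma_{01}$ consist of the relations of $\Gamma$ that are both 0-valid and 1-valid. All ANDs and NORs lie in both $\mathcal H$ and its dual, so $\Gamma_{01}$ lies in neither. In particular it is non-empty, and hence a language. It does not lie in $\mathcal P$ or its dual, since a member of either class that is both 0-valid and 1-valid would be constant. It has no AND and no NOR. This contradicts Lemma 9. ∎
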